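\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Real}{Re}
\title{An exact turnpike property for least-squares tracking of the phase indicator in two-phase Navier-Stokes flow near a flat interface}
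\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study distributed optimal control of horizontally periodic two-phase Navier-Stokes flow with surface tension in two and three dimensions. The objective is the squared $L_2$-distance of the phase indicator from a target indicator, plus a quadratic control cost with an arbitrary weight $\gamma>0$. The target interface is smooth, is compatible with conservation of volume, and may move. If the size $\varepsilon$ of the initial data and the target is small enough, depending on $\gamma$, there is a unique minimizer among the strong solutions in a fixed ball. We prove that its interface coincides exactly with the target outside an initial and a final time layer of length $O((\gamma\varepsilon)^{1/32})$. For a fluid starting from rest and a stationary target, with distinct fixed profiles, the arrival takes at least a time of order $(\gamma\varepsilon)^{1/4}$ and the optimal value has the exact order $\gamma^{1/4}\varepsilon^{5/4}$. If a stationary target is instead smeared by a $\tanh$-profile of any width, the optimal interface is analytic in time and cannot settle on a target different from the initial interface. The proof eliminates velocity and pressure and applies a local energy method to the resulting nonlocal convex problem for the interface.
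\end{abstract}

\noindent{\bf Keywords.} two-phase flow, surface tension, phase indicator, optimal control, exact penalty, finite-time turnpike

\section{Introduction}
Let $n\in\{1,2\}$, $\T^n=(\R/2\pi\Z)^n$ and $J=(0,t_0)$. Two immiscible incompressible fluids occupy the regions
\[
 \Omega_1(t)=\{(x,y)\in\T^n\times\R: y<h(t,x)\},\qquad
 \Omega_2(t)=\{(x,y)\in\T^n\times\R: y>h(t,x)\},
\]
which are separated by the graph $\Gamma(t)$ of $h(t,\cdot)$. The density $\rho$ and the viscosity $\mu$ take arbitrary constant values $\rho_i,\mu_i>0$ in $\Omega_i(t)$. We write $\nu$ for the upward unit normal, $V$ for the normal velocity, $\kappa=-\Div_\Gamma\nu$ for the curvature and $[\,\cdot\,]$ for the upper minus the lower trace on $\Gamma(t)$. With the stress $S=-qI+\mu(\nabla u+\nabla u^\top)$, the surface tension $\sigma>0$ and a control force $c$, the motion is governed by
\begin{equation}\label{P}
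\begin{aligned}
 \rho(\partial_tu+u\cdot\nabla u)-\mu\Delta u+\nabla q=c,\quad \Div u&=0
 &&\text{in }\Omega_1(t)\cup\Omega_2(t),\\
 -[S\nu]=\sigma\kappa\nu,\quad [u]=0,\quad V&=u\cdot\nu&&\text{on }\Gamma(t),\\
 u(0)=u_0,\quad h(0)&=h_0.
\end{aligned}
\end{equation}
Volume-of-Fluid methods represent the interface by the phase indicator $\alpha=1_{\{y<h\}}$. The obvious way to ask for a desired interface $h_d(t,x)$ is then to set $\alpha_d=1_{\{y<h_d\}}$ and to minimize
\begin{equation}\label{J}
 \cJ=\int_J\int_{\T^n\times\R}\Bigl(|\alpha-\alpha_d|^2+\frac\gamma2|c|^2\Bigr)\,d(x,y)\,dt,\qquad\gamma>0 .
\end{equation}
A least-squares functional with a control cost usually produces a compromise that misses the target. Here, however,
\begin{equation}\label{L1}
 \int_\R|\alpha-\alpha_d|^2\,dy=|h-h_d|,
\end{equation}
so small deviations of the interface are penalized linearly. We ask whether the optimal interface actually reaches the target and stays on it.

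Local well-posedness of the uncontrolled problem, in various geometries, is due to Denisova \cite{Denisova}, Pr\"uss and Simonett \cite{PS} and K\"ohne, Pr\"uss and Wilke \cite{KPW}, among others. Optimal control of two-phase flow has mostly been studied for diffuse interfaces \cite{GHK,HKW} or for a regularized density \cite{BKP}. For the sharp interface model, Diehl, Haubner, M.~Ulbrich and S.~Ulbrich \cite{DHUU} prove that small solutions depend differentiably on the control, see also \cite{Diehl}. They deduce that functionals $\int\ell(\alpha,x,y)$ are differentiable if $\ell$ is sufficiently smooth in $(\alpha,y)$. Their smoothness hypothesis admits smeared targets, but fails when the target is itself a phase indicator. This excluded case is the subject of the present paper.

We answer the question affirmatively for small data. Let the target be of class $C^{11}$ and have the same mean height as $h_0$, and let the size $\varepsilon$ of $(u_0,h_0,h_d)$ be below a threshold that depends on $\gamma$. Then \eqref{J} has a unique minimizer among the strong solutions in a fixed ball, and its interface satisfies
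\[
 h(t,x)=h_d(t,x)\quad\text{for all }x\in\T^n,\ t\in[\tau,t_0-\tau],\qquad \tau=C(\gamma\varepsilon)^{1/32},
\]
see Theorem \ref{thm:main}. Thus the least-squares term is an exact penalty away from the ends of $J$, and the objective has a kink at the minimizer. Two further results delimit the effect. For a start from rest and a stationary target, with distinct fixed profiles, the arrival time is at least of order $(\gamma\varepsilon)^{1/4}$ (Theorem \ref{thm:layer}). For a stationary target smeared by a $\tanh$-profile, the optimal interface is analytic in time, and the effect disappears however thin the profile is (Theorem \ref{thm:diffuse}). We are not aware of an earlier result on exact arrival of an optimally controlled fluid interface.

The closest work is that of Gugat, Schuster and Zuazua \cite{GSZ} on the finite-time turnpike phenomenon, see also \cite{GZ}. Their infinite-dimensional results concern linear systems. The error is measured in a norm for which exact controllability holds, and it is penalized on the time interval on which it is to vanish. Their argument does not apply to \eqref{J}. The cost of correcting an interface error involves two derivatives in $t$ and $5/2$ derivatives in $x$, whereas \eqref{L1} sees only its $L_1$-norm. Moreover, the arrival time is free, and the velocity, which is not observed, carries a memory of the approach. Exact fitting by $L_1$-terms is known in imaging \cite{CE}. Compactly supported minimizers of higher order problems go back to Berkovitz and Pollard \cite{BP}. For local equations they are obtained by the energy methods of Bernis \cite{Bernis} and D\'{\i}az and V\'eron \cite{DV}, which are the model for our final step.

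Our proof rests on the least control energy $\cE(h)$ needed to realize a given interface motion $h$. We show that $\cE$ is uniformly convex near the rest state. For this we use norms that are summable over the horizontal frequencies, as is done for kinetic equations in \cite{DLSS}. They allow states and multipliers to be estimated in the same way. The gradient of $\cE$ is nonlocal in space and time, but we prove that it is a bounded function inside every time interval on which $h=h_d$. This uses the parameter trick of Angenent \cite{Angenent}, localized as in \cite{EPS}; see also \cite{PS}. We then combine Widman's hole-filling argument \cite{Widman} with a summation of the nonlocal tails, in the spirit of De Giorgi iterations for integral operators \cite{DKP}.

Section \ref{sec:2} flattens the interface and introduces the function spaces. Section \ref{sec:3} is devoted to $\cE$: the linear theory is in \ref{sec:31}, the convexity in \ref{sec:32} and the bound for the gradient in \ref{sec:33}. In section \ref{sec:4} we solve the control problem in \ref{sec:41}, and treat sharp targets in \ref{sec:42} and diffuse targets in \ref{sec:43}.

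\section{Transformation to a fixed interface and function spaces}\label{sec:2}
As in \cite{PS,DHUU}, we set $(\hat u,\pi,\hat c)(t,x,y)=(u,q,c)(t,x,y+h(t,x))$ and split $\hat u=(v,w)$ into its horizontal and vertical parts. This change of variables preserves the $L_2$-norm of the control. The transformed coefficients $\hat\rho,\hat\mu$ are constant on each half of $\dot\R=\R\setminus\{0\}$. Let $e_y$ be the vertical unit vector and
\[
 \nabla^h=(\nabla_x-\nabla h\,\partial_y,\partial_y),\quad
 \cD=\nabla^h\hat u+(\nabla^h\hat u)^\top,\quad
 \tilde\nu=(-\nabla h,1),\quad T_j=(e_j,\partial_jh).
\]
Then \eqref{P} consists of the initial conditions, the condition $[\hat u]=0$ and
\begin{gather}
 \hat c=\hat\rho\bigl(\partial_t\hat u-\partial_th\,\partial_y\hat u+\hat u\cdot\nabla^h\hat u\bigr)
 -\hat\mu(\nabla^h\cdot\nabla^h)\hat u+\nabla^h\pi,\label{force}\\
 \Div\bigl(\hat u-(\nabla h\cdot v)e_y\bigr)=0,\qquad
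 \partial_th=(w-\nabla h\cdot v)|_{y=0},\label{kin}\\
 \bigl(T_j^\top[\hat\mu\cD]\tilde\nu\bigr)_{j=1}^n=0,\qquad
 [\pi]-\frac{\tilde\nu^\top[\hat\mu\cD]\tilde\nu}{|\tilde\nu|^2}
 -\sigma\Div_x\frac{\nabla h}{|\tilde\nu|}=0.\label{stress}
\end{gather}

We give $\T^n$ measure one and expand functions as $z=\sum_{\xi\in\Z^n}z_\xi e^{i\xi\cdot x}$. On the mode $\xi$ we have $\nabla=(i\xi,\partial_y)$. We write $\langle\xi\rangle=\max\{1,|\xi|\}$, and $\|\cdot\|$ without index is the $L_2$-norm over $J\times\dot\R$ or over $J$. Unless stated otherwise, constants depend only on $n,t_0,\rho_i,\mu_i,\sigma$.

A \emph{scale} $\X$ is a family of complex Hilbert spaces $\X_\xi$, $\xi\in\Z^n$, of functions, such that conjugation maps $\X_\xi$ isometrically onto $\X_{-\xi}$. For $p=1,2$, the space $\X^p$ consists of the real functions with
\[
 \|z\|_p:=\Bigl(\sum_\xi\|z_\xi\|_{\X_\xi}^p\Bigr)^{1/p}<\infty .
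\]
Thus $\X^1\subset\X^2$. We denote the inner product of $\X^2$ by $(\cdot,\cdot)$. Lebesgue norms in $x$ are always written with the name of the space. We use the scales $\LL_\xi=L_2(J\times\R)^{n+1}$ and
\begin{align*}
 \U_\xi&=\{\hat u\in H^1(J;L_2(\R))^{n+1}\cap L_2(J;H^2(\dot\R))^{n+1}:[\hat u]=0\},\\
 &\qquad\|\hat u\|_{\U_\xi}^2=\|\partial_t\hat u\|^2+\|\partial_y^2\hat u\|^2+\langle\xi\rangle^4\|\hat u\|^2,\\
 \PP_\xi&=\{\pi:\ \|\pi\|_{\PP_\xi}^2=\|\partial_y\pi\|^2+\||\xi|\pi\|^2+\|[\pi]\|^2<\infty\},\\
 \Y_\xi&=H^2(J),\quad
 \|h\|_{\Y_\xi}^2=|\xi|^{-1}\|\partial_t^2h\|^2+|\xi|^3\|\partial_th\|^2+|\xi|^5\|h\|^2\quad(\xi\ne0).
\end{align*}
In $\PP_0$ we normalize $\pi|_{y=0-}=0$. We set $\Y_0=\{0\}$, so that heights have mean zero. The state space is $\E=\U\times\PP\times\Y$. A left subscript $0$, as in ${}_0\U,{}_0\Y,{}_0\E$, imposes $\hat u(0)=0$ and $h(0)=\partial_th(0)=0$. The one-dimensional interpolation and trace inequalities give, uniformly in $\xi$,
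\begin{equation}\label{emb}
\begin{aligned}
 \langle\xi\rangle\|\partial_y\hat u\|+\|\hat u\|_{L_\infty(J;L_2)}+\|\hat u\|_{L_\infty}
 +\langle\xi\rangle^{3/2}\|\hat u|_{y=0}\|&\le C\|\hat u\|_{\U_\xi},\\
 \|\nabla\hat u|_{y=0\pm}\|_{H^{1/4}(J)}+\langle\xi\rangle^{1/2}\|\nabla\hat u|_{y=0\pm}\|&\le C\|\hat u\|_{\U_\xi},\\
 \langle\xi\rangle^{1/2}\|[\pi]\|\le C\|\pi\|_{\PP_\xi},\qquad
 |\xi|^2\|h\|_{L_\infty}+\|\partial_th\|_{L_\infty}&\le C\|h\|_{\Y_\xi}.
\end{aligned}
\end{equation}
For the second line one extends $\hat u$ in $t$ and takes the Fourier transform in $t$. Since $\sum_{\xi\ne0}|\xi|^{-3}<\infty$ for $n\le2$, we also have, for functions of mean zero,
\begin{equation}\label{C4}
 C^4(\bar J\times\T^n)\hookrightarrow\Y^1\hookrightarrow C^1(\bar J\times\T^n).
\end{equation}

Throughout the paper the data satisfy $\hat u_{0,\xi}\in H^1(\R)^{n+1}$ and
\begin{equation}\label{data}
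\begin{gathered}
 \Div u_0=0,\qquad\int_{\T^n}h_0\,dx=\int_{\T^n}h_d(t,x)\,dx=0\quad(t\in\bar J),\\
 0<\varepsilon:=\sum_\xi\bigl(\|\partial_y\hat u_{0,\xi}\|_{L_2}+\langle\xi\rangle\|\hat u_{0,\xi}\|_{L_2}+|\xi|^2|h_{0,\xi}|\bigr)
 +\|h_d\|_{C^{11}(\bar J\times\T^n)}<\infty .
\end{gathered}
\end{equation}
The mean height is conserved, so a target with a different mean could never be reached.

A \emph{flow} is an element $z=(\hat u,\pi,h)\in\E^1$ that satisfies \eqref{kin}, \eqref{stress} and the initial conditions. Its control is defined by \eqref{force}; it lies in $L_2$ by Lemma \ref{lem:N} below. Flows are therefore strong solutions of \eqref{P}, and minimizing over flows means minimizing over pairs of control and state.

To lift the initial values, let $V_0=(w_0-\nabla h_0\cdot v_0)|_{y=0}$. It has mean zero because $\Div u_0=0$, and $\sum|\xi|^{1/2}|V_{0,\xi}|\le C\varepsilon$ if $\varepsilon\le1$. We put
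\[
 z^*=(e^{t\Delta}\hat u_0,0,h^*),\qquad
 h^*_\xi(t)=(1+|\xi|t)e^{-|\xi|t}h_{0,\xi}+te^{-|\xi|^2t}V_{0,\xi}.
\]
Direct integration gives $\|z^*\|_1\le C\varepsilon$. Since $h^*(0)=h_0$ and $\partial_th^*(0)=V_0$, every flow belongs to $z^*+{}_0\E^1$.

\section{The cost of a prescribed interface motion}\label{sec:3}
\subsection{The constraints and the linearized problem}\label{sec:31}
We first merge the two equations \eqref{kin} into one.

\begin{lemma}\label{lem:Q}
There are projections $Q=Q_\xi$ in $\U_\xi$, acting on the variable $y$ alone, with the following properties for $U=(U',W)\in\U_\xi$.
\begin{itemize}
\item[a)] At each time, $QU=0$ if and only if $\Div U=0$ and $W|_{y=0}=0$.
\item[b)] If $W|_{y=0}=0$, then $QU$ and the $y$-derivative of its horizontal part vanish at $y=0\pm$.
\item[c)] Uniformly in $\xi$,
\[
 \|QU\|_{\U_\xi}\le C\bigl(\|U\|+\|\partial_tU\|+\|\partial_y\Div U\|+\langle\xi\rangle\|\Div U\|
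 +\langle\xi\rangle^{3/2}\|W|_{y=0}\|\bigr).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For $\xi=0$ take $QU=(0,W)$. Let $\xi\ne0$. On each half-line let $\nabla\phi$ be the $L_2$-orthogonal projection of $U$ onto $\nabla H^1(\R_\pm)$. Then $\phi''-|\xi|^2\phi=\Div U$ and $\phi'(0\pm)=W(0)$. With $\varsigma(y)=ye^{-|\xi|^2y^2}$ set
\[
 QU=\nabla\phi-\phi(0\pm)\,(i\xi\varsigma',|\xi|^2\varsigma)\quad\text{on }\R_\pm .
\]
The subtracted field is divergence free, and $\varsigma(0)=\varsigma''(0)=0$, $\varsigma'(0)=1$. Hence $\Div QU=\Div U$ and $QU(0\pm)=(0,W(0))$, and the $y$-derivative of the horizontal part at $0\pm$ is $i\xi W(0)$. As $QU$ depends only on $\Div U$ and $W(0)$, we obtain $Q^2=Q$, a) and b). Finally, at a fixed time,
\begin{gather*}
 \|QU\|_{L_2}\le C\|U\|_{L_2},\\
 \|\partial_y^2QU\|_{L_2}+|\xi|^2\|QU\|_{L_2}\le
 C\bigl(\|\partial_y\Div U\|_{L_2}+|\xi|\|\Div U\|_{L_2}+|\xi|^{3/2}|W(0)|\bigr).
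\end{gather*}
For $|\xi|=1$ these are the $H^1$- and $H^3$-estimates for $\phi$, and the general case follows by scaling $y$. This gives c).
\end{proof}

For a function $a(t,x)$ of mean zero let $(Ra)_\xi=a_\xi\,(-2i\xi y,1)e^{-|\xi|^2y^2}$. This field is divergence free, its vertical trace is $a$, and
\begin{equation}\label{R}
 \|(Ra)_\xi\|_{\U_\xi}\le C\bigl(|\xi|^{-1/2}\|\partial_ta_\xi\|+|\xi|^{3/2}\|a_\xi\|\bigr).
\end{equation}
Therefore \eqref{kin} is equivalent to
\[
 \cG^{(1)}(z):=Q\bigl(\hat u-(\nabla h\cdot v)e_y-R\partial_th\bigr)=0 .
\]
Let $\cG^{(2)},\cG^{(3)}$ be the left hand sides in \eqref{stress}, let $\cG=(\cG^{(1)},\cG^{(2)},\cG^{(3)})$, and let $\cC(z)$ be the right hand side of \eqref{force}. The constraints take values in $\F=\F_1\times\F_2\times\F_3$, where $\F_{1,\xi}=Q\U_\xi$ carries the norm of $\U_\xi$, and $\F_{2,\xi}=H^{1/4}(J)^n$ and $\F_{3,\xi}=L_2(J)$ carry the norms
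\[
 \|g\|_{\F_{2,\xi}}^2=\|g\|_{H^{1/4}(J)}^2+\langle\xi\rangle\|g\|^2,\qquad
 \|g\|_{\F_{3,\xi}}^2=\langle\xi\rangle\|g\|^2 .
\]
In ${}_0\F$ the first component vanishes at $t=0$. The linear parts of $\cC$ and $\cG$ are
\begin{gather*}
 Lz=\hat\rho\partial_t\hat u-\hat\mu\Delta\hat u+\nabla\pi,\\
 Bz=\bigl(Q(\hat u-R\partial_th),\ [\hat\mu(\partial_yv+\nabla_xw)],\ [\pi]-2[\hat\mu\partial_yw]-\sigma\Delta h\bigr).
\end{gather*}
By \eqref{emb}, \eqref{R} and Lemma \ref{lem:Q}, they map $\E_\xi$ to $\LL_\xi$ and $\F_\xi$ with uniform bounds. Part b) of the next lemma is a periodic $L_2$-version of the maximal regularity estimate of \cite{PS}. We include a proof, since we need the precise norm of $\Y$.

\begin{lemma}\label{lem:lin}
The following statements hold with bounds independent of $\xi$.
\begin{itemize}
\item[a)] $B:{}_0\U_\xi\times\PP_\xi\times\{0\}\to{}_0\F_\xi$ has a bounded right inverse.
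\item[b)] $\|z\|_{\E_\xi}\le C(\|Lz\|+\|Bz\|_{\F_\xi})$ for all $z\in{}_0\E_\xi$.
\end{itemize}
\end{lemma}
\begin{proof}
a): Let $(g_1,g_2,g_3)\in{}_0\F_\xi$ with $g_1=(v_1,w_1)$, and put $g=g_2-[\hat\mu(\partial_yv_1+i\xi w_1)]$. Extension of $g$ by zero is bounded into $H^{1/4}(\R)$. Let $v_2=0$ for $y<0$. For $y>0$ define $v_2$ by its Laplace transform in time,
\[
 \tilde v_2(s,y)=\mu_2^{-1}\tilde g(s)\,ye^{-my},\qquad m=(s+\langle\xi\rangle^2)^{1/2},\quad\Real s\ge0 .
\]
Since $\Real m\ge|m|/\sqrt2$, the $L_2(\R_+)$-norms of $m^2ye^{-my}$ and $\partial_y^2(ye^{-my})$ are at most $C|m|^{1/2}$. The theorems of Plancherel and Paley-Wiener give $U=(v_2,0)\in{}_0\U_\xi$ and $\|U\|_{\U_\xi}\le C\|g\|_{\F_{2,\xi}}$. By Lemma \ref{lem:Q}, the field $\hat u=g_1+U-QU$ produces the components $g_1$ and $g_2$. The component $g_3$ is produced by $\pi=(g_3+2[\hat\mu\partial_yw])e^{-\langle\xi\rangle y}1_{\{y>0\}}$.

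b): By a) we may assume $Bz=0$. Extending $z$ by zero to $t<0$ and mollifying with a kernel supported in $t>0$, we may also assume that $z$ is smooth in $t$. Put $f=Lz$. For divergence free $\varphi\in H^1(\R)^{n+1}$, integration by parts gives
\begin{equation}\label{weak}
 \int_\R\hat\rho\,\partial_t\hat u\cdot\bar\varphi\,dy+\mathfrak a(\hat u,\varphi)
 +\sigma|\xi|^2h\,\overline{\varphi_{n+1}(0)}=\int_\R f\cdot\bar\varphi\,dy,
\end{equation}
where $\mathfrak a(\hat u,\varphi)=\frac12\int\hat\mu(\nabla\hat u+\nabla\hat u^\top):\overline{(\nabla\varphi+\nabla\varphi^\top)}\,dy$. By Korn's identity, $\mathfrak a(\varphi,\varphi)\ge\min_i\mu_i\,\|\nabla\varphi\|_{L_2}^2$.

Let $\xi\ne0$. The kinematic condition and the trace inequality imply $|\xi||\partial_th|^2\le C\mathfrak a(\hat u,\hat u)$ at each time. The choice $\varphi=|\xi|^2\hat u$ therefore yields
\[
 |\xi|^2\|h\|_{L_\infty}+|\xi|\|\nabla\hat u\|+|\xi|^{3/2}\|\partial_th\|\le C\|f\| .
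\]
The choice $\varphi=\partial_t\hat u$ yields
\[
 \|\hat\rho^{1/2}\partial_t\hat u\|^2+\tfrac12\mathfrak a(\hat u,\hat u)(t_0)
 \le\|f\|\|\partial_t\hat u\|+\sigma|\xi|^2\|\partial_th\|^2+\sigma|\xi|^2|h(t_0)||\partial_th(t_0)| .
\]
The last term is at most $C\|f\|\,\mathfrak a(\hat u,\hat u)(t_0)^{1/2}$, and so $\|\partial_t\hat u\|\le C\|f\|$. From $\partial_yw=-i\xi\cdot v$ we obtain $\|\partial_y^2w\|\le C\|f\|$ and
\[
 \|\partial_t^2h\|^2\le2\|\partial_tw\|\|\partial_t\partial_yw\|\le C|\xi|\|f\|^2 .
\]
The equation $Lz=f$ now bounds $\partial_y\pi$ and $i\xi\pi-\hat\mu\partial_y^2v$ by $C\|f\|$. Fix $\phi\in C_c^\infty(0,1)$ with integral one and let $P\pi(y)=\int\phi(s)\pi(y\pm s/|\xi|)\,ds$ for $\pm y>0$. Then $|\xi|\|\pi-P\pi\|\le C\|\partial_y\pi\|$ and $\|P\partial_y^2v\|\le C|\xi|\|\partial_yv\|$. It follows that $|\xi|\|\pi\|+\|\partial_y^2v\|\le C\|f\|$. Finally, by \eqref{emb},
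\[
 \sigma|\xi|^{5/2}\|h\|=|\xi|^{1/2}\bigl\|[\pi]-2[\hat\mu\partial_yw]\bigr\|\le C\|f\| .
\]
If $\xi=0$, then $w$, $h$ and $[\pi]$ vanish. The choice $\varphi=\partial_t\hat u$ in \eqref{weak} bounds $\partial_t\hat u$ and hence $\hat u$. The equation then bounds $\partial_y^2v$ and $\partial_y\pi$.
\end{proof}

\subsection{The minimal control energy}\label{sec:32}
We will later change the variables $(t,x)$, and we include the resulting parameters from the start. For small $\beta=(\beta_0,\beta_x)$ in $\B=\{\beta\in H^1(J)^{1+n}:\beta(0)=0\}$ put
\[
 \partial_t^\beta=(1+\beta_0)^{-1}(\partial_t-\beta_x\cdot\nabla_x).
\]
Let $\cG_\beta$ be $\cG$ with $\partial_t$ replaced by $\partial_t^\beta$. Let $\cC_\beta$ be $\cC$ with the same replacement, multiplied by $(1+\beta_0)^{1/2}$. We regard $\B$ as a scale that has only the mode $\xi=0$. The index $\beta$ is dropped when $\beta=0$.

An $m$-linear map between scales is of \emph{convolution type} with bound $K$ if
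\[
 T(z^1,\dots,z^m)_\xi=\sum_{\xi_1+\dots+\xi_m=\xi}T_{\xi_1,\dots,\xi_m}(z^1_{\xi_1},\dots,z^m_{\xi_m})
\]
with $m$-linear kernels $T_{\xi_1,\dots,\xi_m}$ of norm at most $K$. A \emph{convolution series} is a sum $\sum_{m\ge1}T_m(z,\dots,z)$ of such maps with bounds $K^m$.

\begin{lemma}\label{lem:conv}
Let $T$ be a convolution series from $\X$ to $\tilde\X$. Near $0\in\X^1$, the map $T$ is analytic with values in $\tilde\X^1$, and $DT$ is analytic with values in $\cL(\X^2,\tilde\X^2)$. The map $(z,\lambda)\mapsto DT(z)^*\lambda$, with the Hilbert space adjoint, is a convolution series. So is a composition of convolution series.
\end{lemma}
\begin{proof}
The analyticity follows from Young's inequality $\ell^1*\ell^p\subset\ell^p$, and compositions are treated with majorant series. The adjoint of $T_{\xi_1,\dots,\xi_m}(\cdot,z_{\xi_2},\dots,z_{\xi_m})$ has the same norm as this operator, and it is linear in each $\overline{z_{\xi_j}}=z_{-\xi_j}$. It maps $\lambda_\xi$ to the mode $\xi_1=\xi-\xi_2-\dots-\xi_m$. Hence it is again a kernel of convolution type with the same bound. The other arguments are treated alike.
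\end{proof}

\begin{lemma}\label{lem:N}
$\cC_\beta(z)$ and $\cG_\beta(z)$ are convolution series in $(z,\beta)$ with values in $\LL$ and $\F$. If $z\in z^*+{}_0\E^1$, then $\cG_\beta(z)$ has vanishing first component at $t=0$.
\end{lemma}
\begin{proof}
Each term of $\cC_\beta$ contains one derivative of $\hat u$ or $\pi$ whose modes are bounded in $L_2$. The other factors are among $\hat u,\nabla h,\nabla^2h,\partial_th$ and power series in $\beta$. Their modes are bounded in $L_\infty$ by \eqref{emb}.

Next let $h\in\Y_{\xi_1}$ and $\hat u\in\U_{\xi_2}$ have norm one, and put $N_i=\langle\xi_i\rangle$ and $a=i\xi_1h$. Then
\[
 N_1^{1/2}\|a\|_{H^1(J)}+N_1\|a\|_{L_\infty}+N_1^{3/2}\|a\|\le C .
\]
Functions in $H^1(J)$ are multipliers of $H^{1/4}(J)$, and $\langle\xi_1+\xi_2\rangle\le N_1+N_2\le2N_1N_2$. Thus multiplication by a component of $a$ is uniformly bounded from $\F_{i,\xi_2}$ to $\F_{i,\xi_1+\xi_2}$ for $i=2,3$. The traces of $\nabla\hat u$ are bounded in the norms of $\F_2$ and $\F_3$, and $[\pi]$, $\nabla^2h$ are bounded in $\F_3$. Expanding in powers of $\nabla h$ proves the claim for $\cG^{(2)}$ and $\cG^{(3)}$.

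For $f=a\cdot v$, \eqref{emb} gives
\begin{gather*}
 \|f\|+\|\partial_y^2f\|+(N_1+N_2)\|\partial_yf\|\le C,\\
 \|\partial_tf\|\le\|\partial_ta\|\|v\|_{L_\infty(J;L_2)}+\|a\|_{L_\infty}\|\partial_tv\|\le C,\\
 (N_1+N_2)^{3/2}\|f|_{y=0}\|\le CN_1^{3/2}\|a\|\|v\|_{L_\infty}+C\|a\|_{L_\infty}N_2^{3/2}\|v|_{y=0}\|\le C .
\end{gather*}
By Lemma \ref{lem:Q}~c), $Q(fe_y)$ is bounded in $\F_{1,\xi_1+\xi_2}$. The norm on the right of \eqref{R} is bounded for $\partial_th$ and $\nabla h$, and $H^1(J)$ acts on it by uniformly bounded multiplication. This settles the term $QR\partial_t^\beta h$.

The last assertion follows from Lemma \ref{lem:Q}~a), since $\Div u_0=0$ and $\partial_t^\beta h(0)=V_0$.
\end{proof}

We can now eliminate the velocity and the pressure.

\begin{proposition}\label{prop:E}
There are $r_1,r_2,m_0,C>0$ such that the following holds for all sufficiently small $\varepsilon$, all $\|\beta\|_\B<r_2$ and all $h$ in
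\[
 \cO=\{h\in h^*+{}_0\Y^1:\|h-h^*\|_1<r_2\}.
\]
\begin{itemize}
\item[a)] There is $z_\beta(h)\in z^*+{}_0\E^1$ with height $h$, $\cG_\beta(z_\beta(h))=0$ and
\[
 \|z_\beta(h)\|_1\le\min\{r_1/2,\ C(\|h-h^*\|_1+\varepsilon)\}.
\]
\item[b)] The functional $\cE_\beta(h)=\frac12\|\cC_\beta(z_\beta(h))\|_2^2$ has the derivative $g\mapsto(\cA_\beta(h),g)$ with $\cA_\beta(h)\in{}_0\Y^1$. Both $\cA_\beta(h)\in{}_0\Y^1$ and $D_h\cA_\beta(h)\in\cL({}_0\Y^2)$ are analytic in $(h,\beta)$, and their derivatives of order $0,\dots,8$ are bounded by $C$. The $\beta$-derivatives of $\cA_\beta(h^*)$ of order $0,\dots,7$ are bounded by $C\varepsilon$.
\item[c)] If $z'\in z^*+{}_0\E^1$ has height $h'$ and satisfies $\cG_\beta(z')=0$ and $\|z'\|_1\le r_1$, then
\begin{equation}\label{convex}
 \tfrac12\|\cC_\beta(z')\|_2^2\ge\cE_\beta(h)+(\cA_\beta(h),h'-h)+m_0\|z'-z_\beta(h)\|_2^2 .
\end{equation}
\item[d)] There is an operator $A_0$ that acts on each ${}_0\Y_\xi$ separately, is uniformly bounded and uniformly positive definite, and satisfies
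\[
 \|D\cA(h)-A_0\|_{\cL({}_0\Y^1)}\le C(\|h-h^*\|_1+\varepsilon).
\]
\end{itemize}
\end{proposition}
\begin{proof}
Write $z=z^*+(\zeta,g)$ with $\zeta\in{}_0\U^1\times\PP^1$ and $g\in{}_0\Y^1$, and treat $z^*\in\E^1$ as a free parameter for the moment. For $\lambda\in{}_0\F^1$ let
\[
 \Lambda=\tfrac12\|\cC_\beta(z)\|_2^2+(\lambda,\cG_\beta(z)).
\]
The gradients $\nabla_\zeta\Lambda,\nabla_g\Lambda,\nabla_\lambda\Lambda$ arise from $D_z\cC_\beta(z)^*\cC_\beta(z)+D_z\cG_\beta(z)^*\lambda$ and $\cG_\beta(z)$ by orthogonal projections in each mode. By Lemmas \ref{lem:conv} and \ref{lem:N} they are convolution series in $(\zeta,\lambda,g,z^*,\beta)$. They vanish for $z=0$, $\lambda=0$ and all $\beta$. At the origin, the derivative of $(\nabla_\zeta\Lambda,\nabla_\lambda\Lambda)$ with respect to $(\zeta,\lambda)$ is
\[
 \begin{pmatrix}L_1^*L_1&B_1^*\\B_1&0\end{pmatrix},
\]
where $L_1,B_1$ are the restrictions of $L,B$ to the variable $\zeta$. By Lemma \ref{lem:lin}, $B_1$ is onto and $L_1^*L_1$ is coercive on $\ker B_1$, both uniformly in $\xi$. These are the hypotheses of Brezzi's saddle point theorem \cite{Brezzi}. Hence the matrix is invertible in each mode with a uniform bound, and so it is invertible for the norm $\|\cdot\|_1$.

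The analytic implicit function theorem now solves $\nabla_\zeta\Lambda=0$, $\nabla_\lambda\Lambda=0$ for $(\zeta,\lambda)$ as a function of $(g,z^*,\beta)$. This function vanishes for $g=0$, $z^*=0$. Let $z_\beta(h)$ and $\cA_\beta(h)$ be the corresponding values of $z$ and $\nabla_g\Lambda$. The derivative $D_g(\zeta,\lambda)$ is obtained from the derivatives of the gradients by inversion and composition. By Lemma \ref{lem:conv} it is therefore analytic also as an operator for the norms $\|\cdot\|_2$, and so is $D_h\cA_\beta$. On a small ball in $(g,z^*,\beta)$ all derivatives up to order $8$ are bounded.

For the $z^*$ of section \ref{sec:2} we have $\cG_\beta(z)\in{}_0\F^1$ by Lemma \ref{lem:N}. Thus $\nabla_\lambda\Lambda=0$ means $\cG_\beta(z)=0$. Then $\cE_\beta=\Lambda$, and its gradient is $\nabla_g\Lambda$. Since $\|z^*\|_1\le C\varepsilon$, we obtain a) and b). Here $r_1$ is fixed in the next step, and $r_2$ and $\varepsilon$ are then taken so small that $\|z\|_1+\|\lambda\|_1+\|\beta\|_\B\le r_1/2$.

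For c) let $z=z_\beta(h)$ and $\delta z=z'-z\in{}_0\E^1$. From $\cG_\beta(z')=\cG_\beta(z)$ and Lemma \ref{lem:conv} we get $\|B\delta z\|_2\le Cr_1\|\delta z\|_2$. For small $r_1$, Lemma \ref{lem:lin}~b) gives $\|\delta z\|_2\le C\|L\delta z\|_2$. Keep $\lambda$ fixed. On the segment from $z$ to $z'$, the Hessian of $\Lambda$ with respect to $z$ differs from $L^*L$ by at most $Cr_1$ in $\cL(\E^2)$. Taylor's formula and $\nabla_\zeta\Lambda=0$ give
\[
 \tfrac12\|\cC_\beta(z')\|_2^2\ge\cE_\beta(h)+(\cA_\beta(h),h'-h)+\tfrac12\|L\delta z\|_2^2-Cr_1\|\delta z\|_2^2 .
\]
This proves \eqref{convex} for small $r_1$.

Finally let $A_0=D_g\cA$ at $g=0$, $z^*=0$, $\beta=0$. It is built from $L$ and $B$, so it acts on each mode separately. Inequality \eqref{convex} for zero initial data shows $(A_0g,g)\ge2m_0\|g\|_2^2$. The estimate in d) follows from the bound on the second derivatives.
\end{proof}

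With $h'=h$, \eqref{convex} says that $\cE(h)$ is the least value of $\frac12\|c\|_{L_2}^2$ among all small flows with interface $h$. With $z'=z(h')$ it says that $\cE$ is uniformly convex. In particular, for $h,h'\in\cO$,
\begin{gather}
 (\cA(h)-\cA(h'),h-h')\ge2m_0\|h-h'\|_2^2,\qquad\|\cA(h)-\cA(h')\|_2\le C\|h-h'\|_2,\label{mono}\\
 \tfrac{m_0}2\|h-h^*\|_2^2-C\varepsilon^2\le\cE(h)\le C(\|h-h^*\|_1+\varepsilon)^2.\label{Ebound}
\end{gather}

\subsection{The influence of distant times}\label{sec:33}
Let $\psi\in C_c^\infty(J)$ and $\omega=(\omega_0,\omega_x)\in\R^{1+n}$. For small $\omega$,
\[
 \Phi_\omega(t,x)=(t,x)+\psi(t)\omega
\]
is a diffeomorphism of $J\times\T^n$ that equals the identity near $t=0$ and $t=t_0$.

\begin{lemma}\label{lem:inv}
For $z\in\E^1$ we have $z\circ\Phi_\omega\to z$ in $\E^1$ as $\omega\to0$. If $\omega$ is small, depending on $\psi$, and $h,\,h\circ\Phi_\omega\in\cO$, then
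\[
 \cE(h)=\cE_{\psi'\omega}(h\circ\Phi_\omega).
\]
\end{lemma}
\begin{proof}
We have $(z\circ\Phi_\omega)_\xi(t)=e^{i\psi(t)\xi\cdot\omega_x}z_\xi(t+\omega_0\psi(t))$. In the norm of $\E_\xi$, each time derivative may be replaced by a factor $|\xi|$. Hence composition with $\Phi_\omega^{\pm1}$ has norm $1+O(|\omega|)$ on $\E_\xi$, uniformly in $\xi$. The convergence follows by density.

With $\beta=\psi'\omega$, the chain rule gives $(\partial_tz)\circ\Phi_\omega=\partial_t^\beta(z\circ\Phi_\omega)$, and the Jacobian of $\Phi_\omega$ is $1+\beta_0$. Thus
\[
 \cG_\beta(z\circ\Phi_\omega)=\cG(z)\circ\Phi_\omega,\qquad\|\cC_\beta(z\circ\Phi_\omega)\|_2=\|\cC(z)\|_2 .
\]
The states $z(h)\circ\Phi_\omega$ and $z_\beta(h\circ\Phi_\omega)\circ\Phi_\omega^{-1}$ lie in $z^*+{}_0\E^1$ and have norm at most $r_1$. Using them as $z'$ in \eqref{convex} gives the two inequalities between $\cE(h)$ and $\cE_\beta(h\circ\Phi_\omega)$.
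\end{proof}

To compare the gradient of $\cE$ with the penalty \eqref{L1}, we define for an interval $I\subset J$ and $A\in{}_0\Y^2$
\[
 N_I(A)=\sup\bigl\{|(A,\varphi)|:\ \varphi\in{}_0\Y^2,\ \varphi=0\text{ for }t\notin I,\ \|\varphi\|_{L_1(J\times\T^n)}\le1\bigr\}.
\]
In general this is infinite. The next result bounds it where the interface follows the target. No additional regularity of $h$ is required at other times.

\begin{proposition}\label{prop:loc}
Let $I=(t_1,t_2)$ with $t_2-t_1\ge t_0/2$, and let $I^d=(t_1-d,t_2+d)\subset J$ with $d>0$. If $h,h'\in\cO$ and $h=h'=h_d$ on $I^d\times\T^n$, then
\[
 N_I(\cA(h))\le Cd^{-14}(\|h-h^*\|_2+\varepsilon),\qquad
 N_I(\cA(h)-\cA(h'))\le Cd^{-14}\|h-h'\|_2 .
\]
\end{proposition}
\begin{proof}
Choose $\psi\in C_c^\infty(I^d)$ with $\psi=1$ on $I^{d/2}$ and $|\psi^{(i)}|\le Cd^{-i}$ for $i\le2$. Put $k(\omega)=h_d\circ\Phi_\omega-h_d$. By \eqref{data} and \eqref{C4}, $k$ is a $C^7$-map into ${}_0\Y^1$. For a multi-index $m$ with $1\le|m|\le7$, the derivative $\partial_\omega^mk(0)=\psi^{|m|}\partial_{(t,x)}^mh_d$ has norm at most $Cd^{-2}\varepsilon$. Also $\|\psi'\|_{H^1(J)}\le Cd^{-2}$. For arbitrary $\tilde h\in\cO$ and $|m|\le7$ define
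\[
 \Theta_m(\tilde h)=\partial_\omega^m\big|_{\omega=0}\,\cA_{\psi'\omega}\bigl(\tilde h+k(\omega)\bigr).
\]
The chain rule and Proposition \ref{prop:E}~b) give
\begin{equation}\label{Theta}
 \|D\Theta_m(\tilde h)\|_{\cL({}_0\Y^2)}\le Cd^{-14},\qquad\|\Theta_m(h^*)\|_2\le Cd^{-14}\varepsilon .
\end{equation}
For the second bound, note that every term either contains a derivative of $k$ or is a pure $\beta$-derivative of $\cA_\beta(h^*)$.

The map $\Phi_\omega$ preserves $I^d\times\T^n$ and is the identity elsewhere. Since $h=h_d$ on this set, $h\circ\Phi_\omega=h+k(\omega)$. Let $\varphi\in C_c^\infty(I\times\T^n)$ have mean zero in $x$. For small $\omega$ we have $\varphi(\cdot-\omega)\circ\Phi_\omega=\varphi$. Differentiating the identity of Lemma \ref{lem:inv} in the direction $\varphi(\cdot-\omega)$ yields
\[
 \bigl(\cA(h),\varphi(\cdot-\omega)\bigr)=\bigl(\cA_{\psi'\omega}(h+k(\omega)),\varphi\bigr).
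\]
Let $\eta$ be the distribution on $I\times\T^n$ that has mean zero in $x$ and satisfies $\langle\eta,\varphi\rangle=(\cA(h),\varphi)$. Differentiation at $\omega=0$ shows $\langle\partial^m\eta,\varphi\rangle=(\Theta_m(h),\varphi)$. Since $\|\varphi_\xi\|_{\Y_\xi}\le|\xi|^{5/2}\|\varphi_\xi\|_{H^2}$, it follows that
\[
 \|(\partial^m\eta)_\xi\|_{H^{-2}(I)}\le|\xi|^{5/2}\|\Theta_m(h)_\xi\|_{\Y_\xi}.
\]
A distribution $f$ on $I$ with $f'''\in H^{-2}(I)$ is the sum of an $H^1$-function and a quadratic polynomial, so that
\[
 \|f\|_{L_\infty(I)}\le C\bigl(\|f\|_{H^{-2}(I)}+\|f'''\|_{H^{-2}(I)}\bigr).
\]
The constant is uniform for $t_0/2\le|I|\le t_0$. We use the derivatives $\partial^m=\partial_{x_i}^4$ and $\partial^m=\partial_t^3\partial_{x_i}^4$ and obtain
\[
 \|\eta\|_{L_\infty(I\times\T^n)}\le C\sum_m\sum_{\xi\ne0}|\xi|^{-3/2}\|\Theta_m(h)_\xi\|_{\Y_\xi}
 \le C\sum_m\|\Theta_m(h)\|_2 .
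\]
By density of test functions, the left hand side bounds $N_I(\cA(h))$. The same computation bounds $N_I(\cA(h)-\cA(h'))$ by $C\sum_m\|\Theta_m(h)-\Theta_m(h')\|_2$. As $\cO$ is convex, both claims follow from \eqref{Theta}.
\end{proof}

\section{Optimal control of the phase indicator}\label{sec:4}
We treat sharp and diffuse targets together. Let $\alpha_d^0=\alpha_d$ and
\[
 \alpha_d^\delta=\tfrac12\Bigl(1-\tanh\frac{y-h_d}{\delta}\Bigr)\qquad(\delta>0),
\]
and let $\cJ_\delta(z)$ be the functional \eqref{J} with the target $\alpha_d^\delta$. For $\delta>0$, the derivative of $\int_\R|1_{\{y<h\}}-\alpha_d^\delta|^2dy$ with respect to $h$ is $\tanh((h-h_d)/\delta)$. Together with \eqref{L1} this gives
\[
 \cJ_\delta(z)=K_\delta+\int_{J\times\T^n}\Psi_\delta(h-h_d)+\frac\gamma2\|\cC(z)\|_2^2,
\]
where $K_\delta$ is a constant, $K_0=0$, $\Psi_0(s)=|s|$ and $\Psi_\delta(s)=\delta\log\cosh(s/\delta)$. Each $\Psi_\delta$ is convex and $1$-Lipschitz, and $0\le\Psi_\delta(s)\le|s|$.

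We minimize over
\[
 Z_{ad}=\{z:\ z\text{ is a flow and }\|z\|_1\le r\},
\]
where $r>0$ is fixed in the next proof, independently of $\gamma$, $\delta$ and the data. This ball plays the role of the smallness condition in the admissible set of \cite{DHUU}.

\subsection{Existence and uniqueness}\label{sec:41}
\begin{proposition}\label{prop:ex}
There is $r>0$ with the following property. For every $\gamma>0$ there is $\varepsilon_1(\gamma)>0$ such that, if $\varepsilon\le\varepsilon_1(\gamma)$ and $\delta\ge0$, then $\cJ_\delta$ has a unique minimizer $\bar z$ in $Z_{ad}$. It satisfies $\|\bar z\|_1<r$ and $\bar z=z(\bar h)$, where $\bar h\in\cO$ is a local minimizer of
\[
 j_\delta(h)=\int_{J\times\T^n}\Psi_\delta(h-h_d)+\gamma\cE(h).
\]
Moreover, with a constant $C_\gamma$ that depends also on $\gamma$,
\begin{equation}\label{apriori}
 j_\delta(\bar h)+\gamma\|\bar h-h^*\|_2^2\le C\varepsilon,\qquad\|\bar h-h^*\|_1\le C_\gamma\varepsilon^{1/6}.
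\end{equation}
\end{proposition}
\begin{proof}
Let $r<\min\{r_1,r_2/2\}$ and $\gamma\varepsilon\le1$. The set $\mathcal K=\{h\in\cO:\|h-h^*\|_1\le2r\}$ is convex and bounded in $\Y^2$, and it is closed there by Fatou's lemma. On $\mathcal K$ the functional $j_\delta$ is strictly convex and Lipschitz for $\|\cdot\|_2$. It therefore has a unique minimizer $\bar h=h^*+g$ in $\mathcal K$. Comparison with $h^*$ and \eqref{Ebound} give the first bound in \eqref{apriori}.

We show that the constraint is inactive. By Proposition \ref{prop:E}~b) and d),
\[
 \cA(\bar h)=A_0g+f,\qquad\|f\|_1\le C\varepsilon+Cr\|g\|_1 .
\]
Let $g^\xi$ be the part of $g$ with the frequencies $\pm\xi$. Then $\bar h-sg^\xi\in\mathcal K$ for $0\le s\le1$. Minimality implies
\[
 \gamma(\cA(\bar h),g^\xi)\le\|g^\xi\|_{L_1}\le C|\xi|^{-5/2}\|g_\xi\|_{\Y_\xi},
\]
and the positivity of $A_0$ gives $\|g_\xi\|_{\Y_\xi}\le C\gamma^{-1}|\xi|^{-5/2}+C\|f_\xi\|_{\Y_\xi}$. We sum this over $|\xi|>N$ and use the Cauchy-Schwarz inequality for $|\xi|\le N$. Since $n\le2$,
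\[
 \|g\|_1\le CN(\varepsilon/\gamma)^{1/2}+C\gamma^{-1}N^{-1/2}+C\varepsilon+Cr\|g\|_1 .
\]
We fix $r$ so that $Cr\le1/2$ and take $N=\varepsilon^{-1/3}$. This proves the second bound in \eqref{apriori}. For small $\varepsilon$, the height $\bar h$ is therefore interior to $\mathcal K$, and $\bar z=z(\bar h)$ satisfies $\|\bar z\|_1<r$.

Every $z'\in Z_{ad}$ has its height $h'$ in $\mathcal K$ if $\varepsilon$ is small. By \eqref{convex},
\[
 \cJ_\delta(z')-K_\delta\ge j_\delta(h')+\gamma m_0\|z'-z(h')\|_2^2\ge j_\delta(\bar h)=\cJ_\delta(\bar z)-K_\delta,
\]
and equality forces $h'=\bar h$ and $z'=\bar z$.
\end{proof}

\subsection{Objective functions with a sharp target}\label{sec:42}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $n\in\{1,2\}$ and $t_0,\rho_i,\mu_i,\sigma>0$. There is $C_0>0$, and for every $\gamma>0$ there is $\varepsilon_0(\gamma)>0$, such that the following holds for all data that satisfy \eqref{data} with $\varepsilon\le\varepsilon_0(\gamma)$. The number $\tau=C_0(\gamma\varepsilon)^{1/32}$ is at most $t_0/4$, and the unique minimizer $\bar z$ of \eqref{J} in $Z_{ad}$ satisfies
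\[
 \bar h=h_d\quad\text{on }[\tau,t_0-\tau]\times\T^n .
\]
Moreover, every $z\in Z_{ad}$ whose interface agrees with $\bar h$ for $t\notin[\tau,t_0-\tau]$ satisfies
\begin{equation}\label{kink}
 \cJ(z)\ge\cJ(\bar z)+\tfrac12\|h-\bar h\|_{L_1(J\times\T^n)} .
\end{equation}
\end{theorem}

The proof uses cutoff functions in time. For a measurable set $I\subset J$, let $\|e\|_{2,I}$ be the $\Y^2$-norm with all time integrals restricted to $I$, and let
\[
 |e|_I^2=\sum_{\xi\ne0}\int_I\bigl(|\xi|^{-1}|\partial_te_\xi|^2+|\xi|^3|e_\xi|^2\bigr)\,dt .
\]

\begin{lemma}\label{lem:cut}
Let $e\in\Y^1$, and let $\chi\in C^2(\bar J)$ with $|\chi|\le1$ vanish outside $I$. Then
\begin{align}
 \|\chi e\|_2&\le\|e\|_{2,I}+C\|\chi\|_{C^2}|e|_I,\qquad |e|_I\le\|e\|_{2,I},\label{cut2}\\
 \|\chi e\|_1&\le\|e\|_1+C\|\chi\|_{C^2}\|e\|_1^{1/2}\|e\|_{2,I}^{1/2}.\label{cut1}
\end{align}
If $I$ is an interval of length at least $t_0/2$, then
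\begin{equation}\label{GN}
 |e|_I\le C\|e\|_{2,I}^{1-\theta}\|e\|_{L_1(I\times\T^n)}^\theta,\qquad\theta=4/25 .
\end{equation}
\end{lemma}
\begin{proof}
The product rule gives \eqref{cut2}. Let $b_\xi$ be the $\Y_\xi$-norm of $e_\xi$ over $I$. In the mode $\xi$, the terms with a derivative of $\chi$ are bounded by $C\|\chi\|_{C^2}|\xi|^{-1}b_\xi$. H\"older's inequality gives $\sum|\xi|^{-1}b_\xi\le C\|b\|_{\ell^{4/3}}\le C\|b\|_{\ell^1}^{1/2}\|b\|_{\ell^2}^{1/2}$, and \eqref{cut1} follows.

For \eqref{GN}, all Lebesgue norms are taken over $I\times\T^n$. By interpolation in $t$ and in $x$, the two parts of $|e|_I$ are bounded by $C\|e\|_{2,I}^{1/2}\|e\|_{L_2}^{1/2}$ and by $\|e\|_{2,I}^{3/5}\|e\|_{L_2}^{2/5}$. As $\|e\|_{L_2}\le\|e\|_{2,I}$, we get $|e|_I\le C\|e\|_{2,I}^{3/5}\|e\|_{L_2}^{2/5}$. The norm $\|e\|_{2,I}$ controls the $H^1(I\times\T^n)$-norm, and hence the $L_6$-norm because $n+1\le3$. It remains to insert $\|e\|_{L_2}\le\|e\|_{L_6}^{3/5}\|e\|_{L_1}^{2/5}$.
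\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $e=\bar h-h_d\in\Y^1$ and assume $\gamma\varepsilon\le1$. By \eqref{apriori},
\[
 \gamma\|e\|_{L_1}+\gamma^2\|e\|_2^2\le M:=C\gamma\varepsilon,\qquad\|e\|_1\le C_\gamma\varepsilon^{1/6}.
\]
We define $\tau$ by $M=m_1\tau^{32}$, where $m_1\in(0,1)$ is a constant to be chosen. We take $\varepsilon_0(\gamma)$ so small that $\tau\le\min\{1,t_0/4\}$. For $k\ge0$ let
\[
 \tau_k=\frac{k\tau}{k+1},\qquad d_k=\tau_{k+1}-\tau_k=\frac{\tau}{(k+1)(k+2)},\qquad I_k=(\tau_k,t_0-\tau_k),
\]
and consider the nonincreasing sequence
\[
 a_k=\gamma\|e\|_{L_1(I_k\times\T^n)}+\gamma^2\|e\|_{2,I_k}^2\le M .
\]
We have to show $a_k\to0$. Choose $\chi_k\in C_c^\infty(I_k)$ with $0\le\chi_k\le1$, $\chi_k=1$ on $I_{k+1}^{d_k/2}$ and $\|\chi_k\|_{C^2}\le Cd_k^{-2}$. The heights
\[
 h^{(k)}=\bar h-\chi_ke
\]
coincide with $h_d$ on $I_{k+1}^{d_k/2}$. When $h^{(k)}\in\cO$, we write $\cA^{(k)}=\cA(h^{(k)})$.

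\emph{Step 1: an energy inequality.} Let $k\ge1$ and suppose that
\begin{equation}\label{hyp}
 h^{(i)}\in\cO\quad\text{and}\quad\gamma N_{I_{i+1}}(\cA^{(i)})\le\tfrac12\qquad\text{for }0\le i\le k .
\end{equation}
For $0\le s\le1$ we have $\|e-s\chi_ke\|_{L_1}=\|e\|_{L_1}-s\|\chi_ke\|_{L_1}$. As $\bar h$ is a local minimizer of $j_0$,
\[
 \|\chi_ke\|_{L_1}+\gamma(\cA(\bar h),\chi_ke)\le0 .
\]
Put $e_k=(\chi_k-\chi_{k+1})e$. The monotonicity in \eqref{mono} gives
\begin{align*}
 \|\chi_ke\|_{L_1}+2m_0\gamma\|\chi_ke\|_2^2&\le-\gamma(\cA^{(k)},\chi_ke)\\
 &=-\gamma(\cA^{(k)},\chi_{k+1}e)-\gamma(\cA^{(k-1)},e_k)-\gamma(\cA^{(k)}-\cA^{(k-1)},e_k).
\end{align*}
The functions $\chi_{k+1}$ and $\chi_k-\chi_{k+1}$ are nonnegative and supported in $I_{k+1}$ and $I_k$. By \eqref{hyp}, the first two terms on the right sum to at most $\frac12\|\chi_ke\|_{L_1}$. Since $h^{(k)}-h^{(k-1)}=e_{k-1}$, the third term is at most $C\gamma\|e_{k-1}\|_2\|e_k\|_2$. Both $e_{k-1}$ and $e_k$ vanish outside $I_{k-1}\setminus I_{k+2}$. We multiply by $\gamma$ and use \eqref{cut2} to obtain
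\[
 a_{k+2}\le a_{k+1}\le C_1(a_{k-1}-a_{k+2})+Cd_{k+1}^{-4}\gamma^2|e|_{I_{k-1}}^2 .
\]
By \eqref{GN}, $\gamma^2|e|_{I_{k-1}}^2\le Ca_{k-1}^{1+\theta}$. Adding $C_1a_{k+2}$ to both sides, we arrive at
\begin{equation}\label{rec}
 a_{k+2}\le\bigl(\vartheta+Cd_{k+1}^{-4}a_{k-1}^\theta\bigr)a_{k-1},\qquad\vartheta=\frac{C_1}{C_1+1}<1 .
\end{equation}
The number $\vartheta$ is independent of $k$, $\tau$, $\gamma$ and the data.

\emph{Step 2: induction.} Define $b\in(0,1)$ by $b^3=(1+\vartheta)/2$. We claim that
\begin{equation}\label{decay}
 a_i\le b^{i-2}M\qquad\text{for all }i\ge0 .
\end{equation}
This is clear for $i\le2$. Let $k\ge1$ and assume it for $i\le k+1$. We verify \eqref{hyp}. The factors $\tau/d_i$ grow only polynomially in $i$, so any fixed positive power of $b^i$ absorbs them. Thus \eqref{cut1} gives, for $i\le k$,
\begin{align*}
 \|h^{(i)}-h^*\|_1&\le\|\bar h-h^*\|_1+\|e\|_1+Cd_i^{-2}\gamma^{-1/2}a_i^{1/4}\|e\|_1^{1/2}\\
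 &\le C_\gamma\varepsilon^{1/6}+C_\gamma\tau^{-2}M^{1/4}\varepsilon^{1/12}.
\end{align*}
Since $\tau^{-2}M^{1/4}\le1$, we have $h^{(i)}\in\cO$ if $\varepsilon_0(\gamma)$ is small, uniformly in $i$.

We now apply Proposition \ref{prop:loc} and \eqref{cut2}. For $h^{(0)}$ they give
\[
 \gamma N_{I_1}(\cA^{(0)})\le C\gamma d_0^{-14}\bigl(\|\bar h-h^*\|_2+d_0^{-2}\|e\|_2+\varepsilon\bigr)\le Cd_0^{-16}M^{1/2}.
\]
For $1\le i\le k$, both $h^{(i)}$ and $h^{(i-1)}$ equal $h_d$ on $I_{i+1}^{d_i/2}$, and hence
\[
 \gamma N_{I_{i+1}}(\cA^{(i)}-\cA^{(i-1)})\le C\gamma d_i^{-14}\|e_{i-1}\|_2\le Cd_i^{-16}a_{i-1}^{1/2}.
\]
The seminorm $N_I$ does not increase when $I$ shrinks. Summing these bounds, we find for $i\le k$
\[
 \gamma N_{I_{i+1}}(\cA^{(i)})\le CM^{1/2}\sum_{l\ge0}d_l^{-16}b^{l/2}\le C\tau^{-16}M^{1/2}=Cm_1^{1/2}.
\]
So \eqref{hyp} holds if $m_1$ is small, and \eqref{rec} applies. Moreover,
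\[
 d_{k+1}^{-4}a_{k-1}^\theta\le C\tau^{-4}M^\theta\le Cm_1^\theta,
\]
because $32\theta>4$ and $\tau\le1$. For small $m_1$, the bracket in \eqref{rec} is therefore at most $b^3$, and $a_{k+2}\le b^kM$. The two conditions on $m_1$ do not involve $k$, $\gamma$ or the data. This proves \eqref{decay}, and \eqref{hyp} for all $k$.

\emph{Step 3: conclusion.} Every $I_k$ contains $[\tau,t_0-\tau]$. By \eqref{decay}, the continuous function $e$ vanishes there. Furthermore, $\gamma\|\chi_ke\|_2\le Cd_k^{-2}a_k^{1/2}\to0$, so $\cA^{(k)}\to\cA(\bar h)$ in $\Y^2$ by \eqref{mono}. For $z$ as in the theorem, \eqref{hyp} gives in the limit $\gamma|(\cA(\bar h),h-\bar h)|\le\frac12\|h-\bar h\|_{L_1}$. Also $\|h-h_d\|_{L_1}=\|e\|_{L_1}+\|h-\bar h\|_{L_1}$. Together with \eqref{convex}, this proves \eqref{kink}.
\end{proof}

The initial layer cannot be removed, and its length is bounded below by a power of $\gamma\varepsilon$ as well.

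\begin{theorem}\label{thm:layer}
Let $H_0\ne H_d$ be functions of mean zero in $C^{11}(\T^n)$, normalized so that the data $u_0=0$, $h_0=\varepsilon H_0$, $h_d=\varepsilon H_d$ have size $\varepsilon$ in \eqref{data}. There are $m_2,C_2>0$, depending on $H_0,H_d$ but not on $\gamma$, such that the following holds for every $\gamma>0$ and all sufficiently small $\varepsilon$, depending on $\gamma,H_0,H_d$. The minimizer of \eqref{J} in $Z_{ad}$ satisfies
\begin{gather*}
 \|\bar h(t)-h_d\|_{L_1(\T^n)}\ge m_2\varepsilon\quad\text{for }0\le t\le m_2(\gamma\varepsilon)^{1/4},\\
 m_2^2\,\gamma^{1/4}\varepsilon^{5/4}\le\cJ(\bar z)\le C_2\,\gamma^{1/4}\varepsilon^{5/4}.
\end{gather*}
\end{theorem}
\begin{proof}
In this proof constants may depend on $H_0,H_d$. Let $s=(\gamma\varepsilon)^{1/4}\le\min\{1,t_0\}$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and let $h=h_d+\chi(t/s)(h_0-h_d)$. Then $h-h^*\in{}_0\Y^1$ and
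\[
 \|h-h^*\|_1\le C\varepsilon s^{-3/2}=C\gamma^{-3/8}\varepsilon^{5/8}.
\]
For small $\varepsilon$ we thus have $z(h)\in Z_{ad}$, and \eqref{Ebound} gives
\[
 \cJ(\bar z)\le j_0(h)\le C\varepsilon s+C\gamma\varepsilon^2s^{-3}\le C_2\varepsilon s .
\]
The lower bound in \eqref{Ebound} then yields $\|\bar h\|_2\le C\varepsilon s^{-3/2}$. Fix $\xi$ with $H_{0,\xi}\ne H_{d,\xi}$. Since $\partial_t\bar h(0)=0$,
\[
 |\bar h_\xi(t)-h_{0,\xi}|\le t^{3/2}\|\partial_t^2\bar h_\xi\|\le C\varepsilon(t/s)^{3/2}.
\]
Hence $\|\bar h(t)-h_d\|_{L_1}\ge|\bar h_\xi(t)-h_{d,\xi}|\ge m_2\varepsilon$ for $t\le m_2s$, if $m_2$ is small. Integration over this interval gives the lower bound for $\cJ(\bar z)$.
\end{proof}

\begin{remark}
We have not determined the true exponent of the arrival time between the bounds $1/32$ and $1/4$, nor whether the final layer is needed. The scaling in Theorem \ref{thm:layer} is that of the scalar functional $\int(|e|+\gamma|e''|^2)\,dt$, which is of the type studied in \cite{BP}. This suggests that the interface oscillates about the target before it settles, but we do not prove it.
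\end{remark}

\subsection{Objective functions with a diffuse target}\label{sec:43}
By \eqref{kink}, $j_0$ fails to be differentiable at the minimizer along every nonzero direction supported in $[\tau,t_0-\tau]$. Smearing the target restores differentiability, but for stationary targets it also destroys exact arrival.

\begin{theorem}\label{thm:diffuse}
For every $\gamma>0$ there is $\varepsilon_2(\gamma)>0$ with the following property. Let the data satisfy \eqref{data} with $\varepsilon\le\varepsilon_2(\gamma)$, let $h_d$ be independent of $t$, and let $\delta>0$ be arbitrary. Then the height $\bar h(t,x)$ of the minimizer of $\cJ_\delta$ in $Z_{ad}$ is real analytic in $t\in J$ for every $x$. In particular, if $h_0(x)\ne h_d(x)$, the set of times with $\bar h(t,x)=h_d(x)$ has no accumulation point in $J$.
\end{theorem}
\begin{proof}
Fix $t_1\in J$ and $\psi\in C_c^\infty(J)$ with $\psi(t_1)=1$. Let $\Phi_s=\Phi_{(s,0)}$ and $\beta(s)=(s\psi',0)$. For $f\in C(\bar J\times\T^n)$ define $\mathcal If\in{}_0\Y^2$ by $(\mathcal If,\varphi)=\int f\varphi$ for all $\varphi\in{}_0\Y^2$. Then $\|(\mathcal If)_\xi\|_{\Y_\xi}\le C|\xi|^{-5/2}\|f\|_{L_\infty}$, so $\mathcal I$ is bounded into ${}_0\Y^1$. The map
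\[
 F(h,s)=\gamma\cA_{\beta(s)}(h)+\mathcal I\bigl((1+s\psi')\Psi_\delta'(h-h_d)\bigr)\in{}_0\Y^1
\]
is analytic near $(\bar h,0)$. It is the gradient with respect to $h$ of
\[
 j^s(h)=\gamma\cE_{\beta(s)}(h)+\int_{J\times\T^n}(1+s\psi')\Psi_\delta(h-h_d).
\]
Since $h_d\circ\Phi_s=h_d$, Lemma \ref{lem:inv} gives $j^s(h\circ\Phi_s)=j_\delta(h)$ for $h$ near $\bar h$ and small $s$. Therefore $F(\bar h\circ\Phi_s,s)=0$.

We have $D_hF(\bar h,0)g=\gamma D\cA(\bar h)g+\mathcal I(\Psi_\delta''(\bar h-h_d)g)$. By Proposition \ref{prop:E}~d) and \eqref{apriori}, the first operator is invertible on ${}_0\Y^1$ if $\varepsilon\le\varepsilon_2(\gamma)$, independently of $\delta$. The second is compact by \eqref{C4}. Their sum is injective by \eqref{mono} and $\Psi_\delta''\ge0$, and hence it is invertible.

The implicit function theorem provides a unique analytic branch of zeros of $F$ through $(\bar h,0)$. As $\bar h\circ\Phi_s\to\bar h$ in $\Y^1$, this branch is $s\mapsto\bar h\circ\Phi_s$. Evaluation at $(t_1,x)$ shows that $s\mapsto\bar h(t_1+s,x)$ is analytic near $0$. The last assertion follows from the identity theorem and the continuity of $\bar h$ at $t=0$.
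\end{proof}

\end{document}
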